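\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ddiv}{div}

\title[Mather measures with state constraints]{Branching and generic determinism of Mather measures with state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Without state constraints, Mather measures are invariant under a Lipschitz flow. We study what remains of this fact for an arbitrary Tonelli Lagrangian constrained to the closure of a bounded $C^2$ domain of $\R^d$. Mather measures lie on the graph of a $\frac12$-H\"older vector field. In every smooth bounded domain of dimension $d\ge3$ there is a smooth Lagrangian for which this exponent is sharp, and whose unique Mather measure is carried by no measurable semiflow of minimizers. For $d\le2$ a unique Mather measure is periodic. Our main result is that, in every dimension, invariance is restored by adding a generic, or almost every, smooth potential: the Mather measure is then unique and is carried by a unique measurable flow of minimizers. The corresponding statement for mean field games is false. We construct a monotone game on a planar annulus such that no game with a $C^1$-close coupling has an ergodic equilibrium carried by such a flow.

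\textit{2020 Mathematics Subject Classification: 37J51; 35F21; 49N80; 37A35.}
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games (MFG), due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, model Nash equilibria among a continuum of small players. For deterministic players and a long horizon, the relevant system is the ergodic one,
\begin{equation}\label{eq:MFG}
H(x,Du)=c+F(x,m),\qquad \ddiv\big(m\,D_pH(x,Du)\big)=0,\qquad \int dm=1 .
\end{equation}
On the torus, Cardaliaguet \cite{Car} solved it by taking for $m$ a projected Mather measure. Two classical theorems then give the second equation its dynamical meaning. By Mather's graph theorem \cite{Mather}, the velocity is a Lipschitz function of the position. By Ma\~n\'e's invariance theorem \cite{Mane}, a stationary measure of least action is invariant under the Euler--Lagrange flow. Thus $m$ is an invariant measure of a flow, and the position of a player determines his path.

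In this paper we ask whether this remains true when the players are confined to the closure of a bounded domain $\Omega\subset\R^d$ with $C^2$ boundary.

Hamilton--Jacobi equations with state constraints go back to Soner \cite{Soner}, and their ergodic problem was solved by Mitake \cite{Mit}. Constrained MFG with finite horizon were studied in \cite{CC,CCC1,CCC2}. Cannarsa, Cheng, Mendico and Wang \cite{CCMW} pointed out that Mather measures had not been studied in this setting. They constructed such measures, and used them to solve \eqref{eq:MFG} and to describe the long time average of the game. Their Lagrangians are reversible, that is, even in the velocity. In that case all players are at rest, so the question above does not arise. For nonholonomic constraints, which restrict velocities and not positions, see \cite{CM}.

Once the players move, the boundary acts on them. A minimizer may slide along $\partial\Omega$ and leave it at various times, as is known for geodesics around an obstacle \cite{ABB}. The simplest model is the identity
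\begin{equation}\label{eq:peano}
\tfrac12\dot y^2+y=\tfrac12\big(\dot y-\sqrt{2y}\big)^2+\tfrac{d}{dt}\,\tfrac13(2y)^{3/2},\qquad y\ge0 .
\end{equation}
It shows that all solutions of Peano's equation $\dot y=\sqrt{2y}$ minimize a smooth action. There is therefore no flow to start from. We work instead with stationary probability measures on paths, called plans, and ask when a plan of least action is deterministic.

Our results concern Tonelli Lagrangians, with no reversibility assumption.
\begin{enumerate}
\item The graph theorem survives with H\"older exponent $\frac12$ (Theorem~\ref{thm:graph}).
\item The invariance theorem fails, even if the Mather measure is unique. If $d\ge3$ and $\partial\Omega$ is smooth, there is a smooth Lagrangian with a single minimizing plan, under which the position does not determine the future. The exponent $\frac12$ is sharp in this example (Theorem~\ref{thm:branch}). If $d\le2$, uniqueness forces periodicity (Theorem~\ref{thm:plane}).
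\item Our main result, Theorem~\ref{thm:main}, restores the invariance theorem for typical data, in every dimension. For every $L$ there is a residual and prevalent set of potentials $W\in C^\infty(\R^d)$ for which $L+W$ has exactly one minimizing plan. This plan is generated by a measurable flow, of zero entropy.
\item No such theorem holds for MFG. On a planar annulus there is a monotone game for which all equilibrium plans branch, and this persists under $C^1$-small perturbations of the coupling (Theorem~\ref{thm:MFG}).
\end{enumerate}
So the randomness created by the constraint is exceptional for a single player, but interaction can make it stable. The flow in (3) is defined almost everywhere, and we make no claim about its continuity or periodicity.

In view of (2), result (3) does not follow from Ma\~n\'e's generic uniqueness theorem \cite{Mane}. We obtain it through entropy, since random choices between branches produce entropy. Generic zero entropy of optimizing measures was proved by Morris \cite{Morris} for shifts, and by Contreras \cite{Con} for hyperbolic Aubry sets on closed manifolds. See \cite{HKL} for prevalence on shifts, and \cite{C2} for recent work on Ma\~n\'e's conjecture in the $C^2$ topology. In all these works the dynamics is given in advance. The arguments of \cite{Morris,Con} use shadowing, and a lemma of Bressaud and Quas \cite{BQ} based on the remark that, in a graph without short cycles, a short path is determined by the set of its vertices.

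We use a continuous form of that remark. We have neither shadowing nor any control of the divergence of orbits, so the rest of the argument is different. For almost every potential, the critical value is differentiable with an explicit modulus. This forces the occupation measure of a nearly optimal path to be almost a function of its endpoints. Comparing the shortest nearly optimal loops at two scales then shows that there are few optimal paths. The random potentials that we use are a version of the Hilbert bricks of \cite{BZ}.

Section~\ref{sec:prelim} contains notation and basic facts. Section~\ref{sec:curves} proves (1) and (2), Section~\ref{sec:generic} proves (3), and Section~\ref{sec:MFG} proves (4). A geometric lemma is postponed to the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
\begin{itemize}
\item $\Omega\subset\R^d$ is bounded, open and connected, with $C^2$ boundary, and $K=\overline\Omega$.
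\item There is $C_\Omega$ such that any $x,x'\in K$ are joined in $K$ by a curve of speed at most $1$ and duration at most $C_\Omega|x-x'|$. We call such a curve a \emph{connector}.
\item $\PP(K)$ is the set of Borel probability measures on $K$, with the Kantorovich--Rubinstein distance $d_1$.
\item $\Gamma=C(\R;K)$ has the topology of locally uniform convergence, and $S_t\gamma=\gamma(t+\cdot)$.
\item For a closed curve $\sigma:[0,T]\to K$ with $T>0$, we set $m_\sigma=\frac1T\int_0^T\delta_{\sigma(t)}\,dt$.
\item $L\in C^2(\R^d\times\R^d)$ is a \emph{Tonelli Lagrangian}: $D^2_{vv}L$ is positive definite, and $L(x,v)/|v|\to\infty$ as $|v|\to\infty$, uniformly for $x\in K$.
\end{itemize}
Curves are locally absolutely continuous and take values in $K$. The letter $C$ denotes constants that may change from line to line.

\subsection{Mather measures with state constraints}
In this subsection $L$ may be replaced by $L+W$ with $W\in C(K)$. The \emph{critical value} is
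\[
c=c(L)=-\inf\Big\{\frac1T\int_0^TL(\sigma,\dot\sigma)\,dt:\ T>0,\ \sigma:[0,T]\to K\text{ closed}\Big\}.
\]
A function $u:K\to\R$ is \emph{dominated} if every curve $\xi:[s,t]\to K$ has nonnegative \emph{excess}
\[
E(\xi)=\int_s^t\big(L(\xi,\dot\xi)+c\big)-u(\xi(t))+u(\xi(s)).
\]
The excess is additive under concatenation. A curve is \emph{calibrated} if its compact pieces have zero excess. Calibrated curves minimize the action among curves with the same endpoints and duration, and their concatenations are calibrated. We fix a dominated $u$ and set
\[
\X=\{\gamma\in\Gamma:\gamma\text{ is calibrated}\},\qquad \A=\{\gamma(0):\gamma\in\X\}.
\]

\begin{definition}[Plans and Mather measures]
A \emph{plan} is a probability measure $\eta$ on $\Gamma$ that is invariant under all $S_t$ and concentrated on curves. Its \emph{marginal} $m^\eta$ is the law of $\gamma(0)$, and its action is $A_L(\eta)=\iint_0^1L(\gamma,\dot\gamma)\,dt\,d\eta$. If $\eta$ minimizes $A_L$, the law of $(\gamma(0),\dot\gamma(0))$ is a \emph{Mather measure}, and $m^\eta$ is a \emph{projected Mather measure}.
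\end{definition}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Dominated functions exist and are Lipschitz. There is $\kappa\ge1$ such that calibrated curves are $\kappa$-Lipschitz. The set $\X$ is compact.
\item[(ii)] We have $\min A_L=-c$, and a plan is minimizing if and only if it is concentrated on $\X$.
\item[(iii)] The map $W\mapsto c(L+W)$ is convex and $1$-Lipschitz on $C(K)$. If $W_i\to W$ in $C(K)$ and $\eta_i$ is minimizing for $L+W_i$, then a subsequence of $\eta_i$ converges weakly to a minimizing plan for $L+W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u(x)$ be the infimum of $\int(L+c)$ over curves of any duration from a fixed point to $x$. Closing curves with connectors shows that $u$ is finite, and $u$ is dominated by construction. Connectors also show that dominated functions are Lipschitz. Along a calibrated curve we therefore have $L(\gamma,\dot\gamma)+c\le C|\dot\gamma|$ a.e., which bounds $\dot\gamma$. Compactness of $\X$ follows from the lower semicontinuity of the action.

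By stationarity, $A_L(\eta)+c=\int E(\gamma|_{[0,1]})\,d\eta\ge0$. Closed curves, extended periodically and shifted at random, give plans with action arbitrarily close to $-c$. By Tonelli's theorem and stationarity, the sublevel sets of $A_L$ are weakly compact. This proves (ii). Finally, (iii) follows from the same compactness and the formula $c(L+W)=-\min_\eta\big(A_L(\eta)+\int W\,dm^\eta\big)$.
\end{proof}

\begin{remark}
The representation formula in \cite[Section 3.1]{CCMW} shows that $c$ is the ergodic constant of \cite{Mit} and that constrained viscosity solutions are dominated. By the superposition principle \cite{Ber}, our Mather measures are the action-minimizing closed measures on $K\times\R^d$. Neither fact is needed in the proofs.
\end{remark}

\begin{definition}[Deterministic and branching plans]
A plan $\eta$ is \emph{deterministic} if there is a Borel map $\Phi:K\to\Gamma$ such that $\gamma=\Phi(\gamma(0))$ for $\eta$-a.e.\ $\gamma$. It is \emph{branching} if $\gamma|_{[0,\infty)}$ is not $\eta$-a.e.\ equal to a Borel function of $\gamma(0)$.
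\end{definition}

For a deterministic plan, the maps $\Phi_t(x)=\Phi(x)(t)$ preserve $m^\eta$ and satisfy $\Phi_{t+s}=\Phi_t\circ\Phi_s$ almost everywhere. We call them the \emph{flow} of $\eta$. Conversely, a measurable semiflow that preserves $m$ and has calibrated orbits generates, by natural extension, a minimizing plan with marginal $m$ that is not branching. So if all minimizing plans with marginal $m$ are branching, no such semiflow exists.

\section{Calibrated curves with state constraints}\label{sec:curves}

\subsection{The graph property}
The Lipschitz regularity of the velocity in the next theorem is the fixed-endpoint analogue of \cite{CCC1}. The second step is a constrained version of Mather's crossing lemma \cite{Mather}. The exponent matches the fractional semiconcavity found in \cite{CCC2,CCMW}.

\begin{theorem}[Graph theorem]\label{thm:graph}
The curves of $\X$ have uniformly Lipschitz velocities. There is a vector field $V:\A\to\R^d$ such that $\dot\gamma=V(\gamma)$ for all $\gamma\in\X$ and
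\[
|V(x)-V(x')|\le C|x-x'|^{1/2},\qquad x,x'\in\A .
\]
In particular, every Mather measure is carried by the graph of $V$.
\end{theorem}

\begin{proof}
Cover $K$ by finitely many $C^2$ charts in which it becomes a ball or a half-ball. Short arcs of $\kappa$-Lipschitz curves through nearby points lie in a single chart, where the chords between their points are admissible. We still write $L$ for the Lagrangian in the chart. For bounded velocities, $L$ and $D_vL$ are Lipschitz and $\nu I\le D^2_{vv}L\le CI$, with $\nu>0$.

\emph{Step 1.} Let $\gamma\in\X$, let $J$ be a short interval of length $t$, and let $\sigma$ be the affine curve that agrees with $\gamma$ at the ends of $J$. Put $z=\gamma-\sigma$. By minimality,
\[
0\ge\int_J\big(L(\gamma,\dot\gamma)-L(\sigma,\dot\sigma)\big)\ge\int_J\Big(-C|z|+\langle D_vL(\sigma,\dot\sigma),\dot z\rangle+\frac\nu2|\dot z|^2\Big).
\]
The function $D_vL(\sigma,\dot\sigma)$ is Lipschitz in time, so we may integrate the middle term by parts. This gives $\int_J|\dot z|^2\le C\int_J|z|\le Ct^{3/2}\|\dot z\|_{L^2(J)}$, hence $\int_J|\dot\gamma-\dot\sigma|^2\le Ct^3$. Since $\dot\sigma$ is the mean of $\dot\gamma$ on $J$, Campanato's criterion shows that $\dot\gamma$ is Lipschitz, uniformly in $\gamma$.

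\emph{Step 2.} Let $\gamma_1,\gamma_2\in\X$ be close at time $0$. Put $v_i=\dot\gamma_i(0)$, $\bar v=(v_1+v_2)/2$ and $w=|v_1-v_2|$. Assume that $w>0$ and $|\gamma_1(0)-\gamma_2(0)|\le\beta^2w^2$, where $\beta$ is a small constant. We derive a contradiction.

Let $t=\beta w$. On $[-t,t]$, let $\sigma_1$ be the affine curve from $\gamma_1(-t)$ to $\gamma_2(t)$, and $\sigma_2$ the affine curve from $\gamma_2(-t)$ to $\gamma_1(t)$. By Step 1,
\[
\dot\gamma_i=v_i+O(\beta w),\qquad\dot\sigma_i=\bar v+O(\beta w),
\]
and all four curves stay within $O(\beta w^2)$ of $\gamma_1$. Let $p=D_vL(\gamma_1(0),\bar v)$. For each of the four curves $\xi$,
\[
L(\xi,\dot\xi)=L(\gamma_1,\bar v)+\langle p,\dot\xi-\bar v\rangle+Q_\xi+O(\beta w^2),
\]
where $\frac\nu2|\dot\xi-\bar v|^2\le Q_\xi\le C|\dot\xi-\bar v|^2$. After integration, the first two terms contribute equally to the pairs $(\sigma_1,\sigma_2)$ and $(\gamma_1,\gamma_2)$. So do the terms of the excess containing $u$ and $c$. As $|\dot\gamma_i-\bar v|\ge w/4$ and the $\gamma_i$ are calibrated,
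\[
0\le E(\sigma_1)+E(\sigma_2)\le2tw^2\big(C\beta-\nu/16\big).
\]
This is false for small $\beta$. Hence $w\le\beta^{-1}|\gamma_1(0)-\gamma_2(0)|^{1/2}$, and the theorem follows.
\end{proof}

\subsection{Periodic Mather measures}

\begin{lemma}\label{lem:periodic}
Suppose that $L$ has only one projected Mather measure $m$, and that there is a closed calibrated curve of positive duration. Then there is only one minimizing plan. It is carried by a constant curve or by the shifts of a simple periodic curve.
\end{lemma}

\begin{proof}
The periodic extension of a closed calibrated curve $\sigma$ belongs to $\X$, so $m=m_\sigma$. Suppose that $V(x)=0$ for some $x\in\A$. Differentiating the calibration identity along a curve through $x$ gives $L(x,0)+c=0$, since $u$ is Lipschitz. Then the constant curve at $x$ is calibrated, and $m=\delta_x$.

Otherwise $|V|$ is bounded below on $\A$. By Theorem~\ref{thm:graph}, so are the durations of closed calibrated curves. A shortest closed subarc $\sigma$ of the given curve is then an embedded $C^1$ circle, and $m=m_\sigma$. Under a minimizing plan, almost every curve stays on this circle and solves $\dot\gamma=V(\gamma)$. It is therefore a shift of $\sigma$, and the law of the shift is determined by $m$.
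\end{proof}

\begin{theorem}[Low dimension]\label{thm:plane}
If $d\le2$ and the Mather measure is unique, then the conclusion of Lemma~\ref{lem:periodic} holds. In particular, the minimizing plan is deterministic.
\end{theorem}

\begin{proof}
Suppose that there is no closed calibrated curve. Then all curves of $\X$ are injective and, as above, $V$ does not vanish. By Poincar\'e recurrence, there are $\gamma\in\X$ and $t_i\to\infty$ with $\gamma(t_i)\to\gamma(0)$. For $d=1$ this contradicts injectivity.

For $d=2$, take a short segment centered at $\gamma(0)$ and orthogonal to $V(\gamma(0))$. As $V$ is continuous, $\gamma$ crosses it in one direction only, and the crossing points accumulate at $\gamma(0)$. The Jordan curve argument of Poincar\'e and Bendixson uses only injectivity and the direction of crossing. It shows that successive crossing points are strictly monotone on the segment, a contradiction.
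\end{proof}

\subsection{A unique Mather measure without a flow}
The geometry of the next example is that of a template in the sense of Williams \cite{Wil}, and \eqref{eq:peano} provides the branch line.

\begin{theorem}[Failure of invariance]\label{thm:branch}
Let $d\ge3$ and let $\partial\Omega$ be of class $C^\infty$. There is a $C^\infty$ Tonelli Lagrangian, quadratic in $v$, with exactly one minimizing plan $\eta$, and $\eta$ is branching. On the support of $m^\eta$, the field $V$ is not H\"older continuous with any exponent larger than $\frac12$.
\end{theorem}

\begin{proof}
\emph{Step 1: the curves.} Let $\Sigma\subset\{0,1\}^\Z$ be a minimal and uniquely ergodic subshift of positive entropy; such subshifts exist by \cite{Gri}. Using polar coordinates in a boundary chart, we find an open set $U\subset\R^d$ with smooth coordinates
\[
(\theta,y,z,x')\in(\R/10\Z)\times(-2,2)\times(-1,2)\times(-1,1)^{d-3}
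\]
in which $K\cap U=\{y\ge0\}$.

Choose $\varphi:[0,10]\to[0,1]$ that vanishes on $[0,2]\cup[9,10]$, equals $\frac12(\theta-2)^2$ on $[2,3]$, is positive on $(2,9)$ and is smooth on $(2,10]$. Choose a smooth $\lambda:[0,10]\to[0,1]$ equal to $0$ on $[0,6]$ and to $1$ on $[7,10]$. For $b\in\Sigma$ put $z_j=\sum_{i\ge1}2\cdot3^{-i}b_{j-i}$, so that $z_{j+1}=(z_j+2b_j)/3$. Define
\[
\gamma_b(10j+\theta)=\big(\theta,\ b_j\varphi(\theta),\ (1-\lambda(\theta))z_j+\lambda(\theta)z_{j+1},\ 0\big),\qquad0\le\theta\le10 .
\]
Let $\TT$ be the union of the images of these curves, a compact subset of $K$.

For $0\le\theta\le2$, the point $\gamma_b(10j+\theta)$ carries exactly the information $\theta$ and $(b_i)_{i<j}$. For $2<\theta<10$ it also determines $b_j$, through $y$ if $\theta<9$ and through $z$ if $\theta\ge7$. In this range $b_j$ is a locally constant function on $\TT$. Hence the velocity is a function $V$ of the point, namely
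\[
V=\partial_\theta+b_j\varphi'(\theta)\,\partial_y+\lambda'(\theta)\frac{2(b_j-z)}{3-2\lambda(\theta)}\,\partial_z .
\]
Near a point of $\TT$ with $\theta\ne2$, it is the restriction of a smooth field. On $\TT\cap\{1<\theta<3\}$ it equals $\partial_\theta+\sqrt{2y}\,\partial_y$.

Consider an entire solution of $\dot\gamma=V(\gamma)$ in $\TT$. Then $\dot\theta=1$, and on each turn the solution keeps one value $b_j$ and follows the formula above. Each sequence $(b_i)_{i\le j}$ obtained in this way is the past of an element of $\Sigma$. As $\Sigma$ is closed, $b\in\Sigma$. So the entire solutions in $\TT$ are exactly the shifts of the curves $\gamma_b$.

\emph{Step 2: the Lagrangian.} Let $|\cdot|_g$ be a smooth Riemannian metric on $\R^d$ that is the product metric of the coordinates near $\TT$. Let $W_0\ge0$ be smooth and vanish exactly on $\TT$. Put $u=\frac13\chi\,(2y)^{3/2}\in C^1(K)$, where $\chi\in C_c^\infty(U\cap\{1<\theta<3\})$ equals $1$ near $\TT\cap\{\theta=2\}$.

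We claim that each $x_0\in K$ has a neighborhood $O$ with a smooth Lagrangian $L_O$, equal to $\frac12|v|_g^2$ plus an affine function of $v$, such that for $x\in O\cap K$
\begin{equation}\label{eq:cert}
L_O(x,v)\ge Du(x)v,\quad\text{with equality if and only if }x\in\TT,\ v=V(x).
\end{equation}
If $x_0\notin\TT$, take $\frac12|v|_g^2$ plus a large constant. If $x_0\in\TT$ and either $y>0$ or $\theta\notin[1,3]$, then $u$ and an extension of $V$ are smooth near $x_0$. In this case take $\frac12|v-V|_g^2+Du\,v+W_0$.

In the remaining cases $y=0$ and $\theta\in[1,3]$. Take $L_O=\frac12|v-\partial_\theta|_g^2+My+W_0$, so that
\[
L_O-Du\,v=\tfrac12|v-\partial_\theta-\nabla u|_g^2+\big(My-\partial_\theta u-\tfrac12|\nabla u|_g^2\big)+W_0 .
\]
If $\theta=2$, choose $M=1$. Near $x_0$ the bracket vanishes and $\partial_\theta+\nabla u=V$ on $\TT$. If $\theta\ne2$, then near $x_0$ we have $\TT\subset\{y=0\}$, and $V=\partial_\theta$ and $\nabla u=0$ on $\TT$. The bracket is nonnegative for large $M$, because $|\partial_\theta u|+|\nabla u|_g^2\le Cy$. This proves the claim.

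Glue the $L_O$, together with $\frac12|v|_g^2$ outside $K$, by a partition of unity. The result is a smooth Tonelli Lagrangian $L$ that satisfies \eqref{eq:cert} on all of $K$.

\emph{Step 3: conclusion.} By \eqref{eq:cert}, closed curves have nonnegative action, and a plan carried by the shifts of the $\gamma_b$ has zero action. So $c(L)=0$ and $u$ is dominated. By Step 1, $\X$ is the suspension of $\Sigma$ with constant roof $10$. It carries exactly one invariant probability measure $\eta$, under which the phase $\theta\in[0,10)$ at time $0$ is uniform and independent of $b$.

On the event $\{\theta\le2\}$, the point $\gamma(0)$ is a function of $\theta$ and $(b_i)_{i<0}$, while $\gamma(4)$ determines $b_0$. Since the entropy of $\Sigma$ is positive, $b_0$ is not a function of $(b_i)_{i<0}$. Thus $\eta$ is branching.

Finally, the support of $m^\eta$ is $\TT$, by minimality. Some past can be continued by both symbols, so for some $z$ and all small $t>0$ the set $\TT$ contains $(2+t,0,z,0)$ and $(2+t,t^2/2,z,0)$. The values of $V$ at these points differ by $t\,\partial_y$.
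\end{proof}

\section{Generic determinism of Mather measures}\label{sec:generic}

After a translation and a dilation, we may assume that $K\subset[0,1]^d$ and $\operatorname{diam}K\le1$. For $k\in\{0,1,\dots\}^d$, let $|k|=\max_ik_i$ and
\[
e_k(x)=\prod_{i=1}^d\cos(\pi k_ix_i),\qquad\alpha_k=\exp\big(-\log^2(2+|k|)\big),\qquad W_\omega=\sum_k\alpha_k\omega_ke_k ,
\]
where the $\omega_k$ are independent and uniform on $[-1,1]$. The map $\omega\mapsto W_\omega$ is continuous from the product of these intervals to the Fr\'echet space $C^\infty(\R^d)$.

\begin{theorem}[Generic invariance]\label{thm:main}
Let $\Omega\subset\R^d$ be a bounded domain with $C^2$ boundary, and let $L$ be a Tonelli Lagrangian. There is a dense $G_\delta$ set $\mathcal G\subset C^\infty(\R^d)$ such that, for every $W\in\mathcal G$:
\begin{enumerate}
\item[(i)] $L+W$ has exactly one minimizing plan, hence exactly one Mather measure;
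\item[(ii)] this plan is deterministic, and its flow has zero entropy.
\end{enumerate}
Moreover, $\mathcal G$ is prevalent in the sense of \cite{HSY}: for every $W\in C^\infty(\R^d)$, we have $W+W_\omega\in\mathcal G$ almost surely.
\end{theorem}

\subsection{Entropy and branching}
The following notion is modeled on Katok's description of entropy by coverings \cite{Kat}.

\begin{definition}[Compressible plans]
Let $\rho>0$. A plan is \emph{$\rho$-compressible} if, for some real $n>1/\rho$, there are at most $e^{\rho n}$ open balls of radius $\rho$ in $C([0,n];K)$ whose union contains $\gamma|_{[0,n]}$ with probability greater than $1-\rho$.
\end{definition}

\begin{lemma}\label{lem:det}
Let $m$ be a projected Mather measure. Suppose that every minimizing plan with marginal $m$ is $\rho$-compressible for arbitrarily small $\rho$. Then there is only one such plan. It is deterministic, and its flow has zero entropy.
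\end{lemma}

\begin{proof}
Let $\eta$ be such a plan and let $s>0$. Under $\eta$, both endpoints of $\gamma|_{[0,s]}$ have law $m$. We can therefore concatenate copies of this random arc, conditionally independently given the junction points. We obtain an $S_s$-invariant measure $\eta^s$ on $\X$. Under it, $(\gamma(js))_{j\in\Z}$ is a stationary Markov chain and every $\gamma(t)$ has law $m$. The average $\frac1s\int_0^s(S_t)_\sharp\eta^s\,dt$ is a minimizing plan with marginal $m$.

Fix a partition of $K$ into $q$ Borel cells whose relative boundaries are $m$-null. Let $Y_j$ be the cell containing $\gamma(js)$. Take $\rho$, $n$ and the balls given by the compressibility of the averaged plan. For some $t\in[0,s]$, the balls contain $(S_t\gamma)|_{[0,n]}$ with $\eta^s$-probability greater than $1-\rho$. Let $I$ be the index of the first ball containing this arc, with $I=0$ if there is none.

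For $1\le j\le k:=\lfloor n/s\rfloor$, the center of the ball predicts $Y_j$. The probability of error is at most
\[
p(\rho)=\rho+m\{x:\ x\text{ is within }\rho\text{ of a cell not containing }x\},
\]
which tends to $0$ with $\rho$. Let $\mathsf H$ denote Shannon entropy and $h_2$ the binary entropy function. By Fano's inequality,
\[
\frac1k\mathsf H(Y_1,\dots,Y_k)\le\frac1k\log(1+e^{\rho n})+h_2(p(\rho))+p(\rho)\log q .
\]
Letting $\rho\to0$, we see that $(Y_j)$ has entropy rate zero. Thus $Y_1$ is a function of $(Y_j)_{j\le0}$, and $Y_0$ is a function of $(Y_j)_{j\ge1}$. By the Markov property, $Y_1$ is a function of $\gamma(0)$, and $Y_0$ is a function of $\gamma(s)$.

Refining the partition, we conclude that $\gamma(0)$ and $\gamma(s)$ are functions of each other. This pair has the same law under $\eta$ and $\eta^s$. Taking all rational $s$ shows that $\eta$ is deterministic. Then $\eta^s=\eta$, so $\Phi_s$ has zero entropy for all our partitions, and hence zero entropy.

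Finally, the mean of two minimizing plans with marginal $m$ is deterministic. Both are therefore the image of $m$ under the same map $\Phi$.
\end{proof}

\subsection{Stability of the critical value}
Set $\Lambda(\eps)=\exp(|\log\eps|^3)$. Given $m\in\PP(K)$, let $\operatorname{Lip}_m$ be the set of $1$-Lipschitz functions $\phi$ on $K$ with $\int\phi\,dm=0$. They satisfy $|\phi|\le1$.

Extend such a $\phi$ to $[0,1]^d$ with the same bounds, and then evenly and periodically to $\R^d$. Convolution with Jackson's kernel gives, for each $N\ge1$, coefficients $\hat\phi_k$ such that
\begin{equation}\label{eq:jackson}
\Big\|\phi-\sum_{|k|\le N}\hat\phi_ke_k\Big\|_{\infty,K}\le\frac CN,\qquad|\hat\phi_k|\le2^d .
\end{equation}

\begin{definition}[Stable Lagrangians]
We call $L$ \emph{stable} if there is $m\in\PP(K)$ such that, for all small $\eps>0$ and $h=1/\Lambda(\eps)$,
\[
c(L+h\phi)\le c(L)+h\eps\qquad\text{for all }\phi\in\operatorname{Lip}_m .
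\]
\end{definition}

\begin{proposition}[Almost sure stability]\label{prop:as}
For every Tonelli Lagrangian $L$, the Lagrangian $L_\omega=L+W_\omega$ is almost surely stable.
\end{proposition}

\begin{proof}
Define
\[
M_k(\omega)=\sup_{h>0}\frac{c(L_\omega+he_k)+c(L_\omega-he_k)-2c(L_\omega)}{h^2}.
\]
Fix all coordinates of $\omega$ except $\omega_k$. Then $c(L_\omega)=g(\alpha_k\omega_k)$, where $g$ is convex and $1$-Lipschitz on $\R$. So $g''$ is a measure of mass at most $2$, and
\[
g(t+h)+g(t-h)-2g(t)\le h\,g''\big((t-h,t+h)\big).
\]
The Hardy--Littlewood maximal inequality gives $\mathbb P(M_k>R)\le C/(\alpha_kR)$ for all $R>0$. Since $\sum\alpha_k<\infty$, the Borel--Cantelli lemma shows that almost surely there is a finite $B$ with $M_k\le B\alpha_k^{-2}$ for all $k$.

Fix such an $\omega$ and a projected Mather measure $m$ of $L_\omega$. The functional
\[
G(\phi)=c(L_\omega+\phi)-c(L_\omega)+\int\phi\,dm
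\]
is nonnegative, convex and $2$-Lipschitz on $C(K)$. For all real $t$,
\[
G(te_k)\le G(te_k)+G(-te_k)\le B\alpha_k^{-2}t^2 .
\]
Let $\phi\in\operatorname{Lip}_m$, $N\ge2$ and $J=(N+1)^d$. By \eqref{eq:jackson} and convexity,
\[
G(h\phi)\le\frac{Ch}N+\frac1J\sum_{|k|\le N}G(Jh\hat\phi_ke_k)\le\frac{Ch}N+Bh^2\exp(C\log^2N).
\]
Choose $N=\lceil2C/\eps\rceil$ and $h=1/\Lambda(\eps)$. For small $\eps$ the right side is at most $h\eps$.
\end{proof}

Suppose now that $L$ is stable. Given a small $\eps$ and $\phi\in\operatorname{Lip}_m$, let $u_h$ be a dominated function for $L+h\phi$, and put $\psi=(u_h-u)/h$. Then every curve $\xi:[0,a]\to K$ satisfies
\begin{equation}\label{eq:cob}
\psi(\xi(a))-\psi(\xi(0))\le\int_0^a\phi(\xi)\,dt+\eps a+\Lambda(\eps)E(\xi).
\end{equation}
Integrating against a minimizing plan and letting $\eps\to0$ shows that $m$ is the only projected Mather measure. For a closed curve $\sigma$ of duration $T$, we obtain
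\begin{equation}\label{eq:loop}
d_1(m_\sigma,m)\le\eps+\Lambda(\eps)E(\sigma)/T .
\end{equation}

\subsection{Counting calibrated curves}

\begin{proposition}[Stability implies compressibility]\label{prop:count}
If $L$ is stable, every minimizing plan is $\rho$-compressible for every $\rho\in(0,1]$.
\end{proposition}

Suppose that there is a closed calibrated curve of positive duration. Then Lemma~\ref{lem:periodic} applies, and the number of balls needed is bounded independently of $n$. So we assume in the rest of this subsection, and in the Appendix, that there is no such curve.

In particular, constant curves are not calibrated, and $\min_KL(\cdot,0)+c>0$. Use the inequality $L(x,v)\ge L(x,0)+\langle D_vL(x,0),v\rangle$ at $x=\xi(0)$, together with the Lipschitz continuity of $L$ and $u$. It gives $\tau_0\in(0,1]$ such that every $\kappa$-Lipschitz curve $\xi:[0,a]\to K$ satisfies
\begin{equation}\label{eq:short}
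a\le\tau_0\quad\Longrightarrow\quad a\le C\big(E(\xi)+|\xi(a)-\xi(0)|\big).
\end{equation}

For $0<r<1$, let $\ell(r)$ be the infimum of the durations $T\ge\tau_0$ of closed $\kappa$-Lipschitz curves with excess at most $r$. Then
\begin{equation}\label{eq:ell}
\ell(r)\le Cr^{-d},\qquad\lim_{r\to0}\ell(r)=\infty .
\end{equation}
For the first property, apply the pigeonhole principle to the positions of a curve of $\X$ at integer times, and close up with a connector. The excess of a connector is at most a constant times its duration. If the second property failed, the Arzel\`a--Ascoli theorem and lower semicontinuity would give a closed calibrated curve.

A curve of small excess and duration less than $\ell(r)$ cannot come back close to itself. The next lemma, proved in the Appendix, says that such a curve is determined by its starting point and its occupation measure.

\begin{lemma}\label{lem:rigid}
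Let $r$ be small. Let $\xi:[0,a]\to K$ and $\xi':[0,a']\to K$ be $\kappa$-Lipschitz curves with excess at most $r^4$. Assume that $\xi(0)=\xi'(0)$, that $1\le a'\le a\le\ell(r)-1$, and that
\[
\Big|\int_0^a\phi(\xi)\,dt-\int_0^{a'}\phi(\xi')\,dt\Big|\le r^4\qquad\text{for all }\phi\in\operatorname{Lip}_m .
\]
Then $|\xi(t)-\xi'(t)|\le\kappa(a-a')+Cr^2$ for $0\le t\le a'$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Let $\eta$ be a minimizing plan, and put $\tau=\rho/(8\kappa)$ and $p=(d+1)(d+5)+d+6$. For small $r$, set
\begin{gather*}
n=\ell(r)-2,\qquad N=\lceil r^{-d-5}\rceil,\qquad\eps=r^p,\qquad\eps_1=\eps/\Lambda(\eps),\\
\delta=\delta(r)=\exp(-|\log r|^{10}).
\end{gather*}
For small $r$ we have $\delta\le\eps_1/\Lambda(\eps_1)$. Constants below do not depend on $r$.

\emph{Step 1: a reference loop.} Take a closed $\kappa$-Lipschitz curve $\sigma$ with $E(\sigma)\le\delta$ and duration $T\in[\ell(\delta),\ell(\delta)+1]$. By \eqref{eq:loop} with $\eps_1$ in place of $\eps$, we have $d_1(m_\sigma,m)\le2\eps_1$. An optimal coupling thus gives probability measures $q_x$ on $\R/T\Z$ with the following property. If $x$ has law $m$ and $s$ is drawn from $q_x$, then $s$ is uniform and $\E|x-\sigma(s)|\le2\eps_1$.

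Divide $\R/T\Z$ into $M=\lceil T/\tau\rceil$ equal arcs. Write $[s_-,s_+)$ for the arc that contains $s$.

\emph{Step 2: moving the endpoints to a finite set.} Draw $\gamma$ from $\eta$, then $s$ from $q_{\gamma(0)}$ and $s'$ from $q_{\gamma(n)}$. Let $\xi:[0,a]\to K$ be the concatenation of
\[
\sigma|_{[s_-,s]},\quad\text{a connector},\quad\gamma|_{[0,n]},\quad\text{a connector},\quad\sigma|_{[s',s'_+]},
\]
with the connectors chosen measurably. Both $s_-$ and $s'_+$ are uniform on the $M$ division points. Hence \emph{$\xi(0)$ and $\xi(a)$ have the same law.}

Let $\Delta=|\gamma(0)-\sigma(s)|+|\gamma(n)-\sigma(s')|$. Then
\begin{equation}\label{eq:sizes}
\E\Delta\le4\eps_1,\qquad E(\xi)\le2\delta+C\Delta,\qquad n\le a\le n+2\tau+C_\Omega\Delta .
\end{equation}
Let $\phi\in\operatorname{Lip}_m$, and consider $\E\int_0^a\phi(\xi)$. The arc of $\gamma$ contributes $0$, and the connectors contribute $O(\eps_1)$. The two arcs of $\sigma$ together contribute $\frac TM\int\phi\,dm_\sigma=O(\eps_1)$, because $s$ and $s'$ are both uniform.

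With $\psi$ as in \eqref{eq:cob}, define
\[
R_\phi=\int_0^a\phi(\xi)\,dt-\psi(\xi(a))+\psi(\xi(0)),\qquad D=\eps a+\Lambda(\eps)E(\xi).
\]
We have just seen that $|\E R_\phi|\le C\eps_1$. By \eqref{eq:cob}, $R_\phi\ge-D$. Using \eqref{eq:ell} and \eqref{eq:sizes}, we obtain
\begin{equation}\label{eq:L1}
\E|R_\phi|\le\E R_\phi+2\,\E D\le Cr^{p-d}.
\end{equation}

\emph{Step 3: the endpoints determine the curve.} Apply \eqref{eq:L1} to the functions
\[
\phi_k=\frac{e_k-\int e_k\,dm}{\pi\sqrt d\,N}\in\operatorname{Lip}_m,\qquad|k|\le N .
\]
By the choice of $p$, we get $\E\big[N\sum_k|R_{\phi_k}|\big]\le Cr^6$. Call a sample $(\gamma,s,s')$ \emph{good} if
\[
N\sum_{|k|\le N}|R_{\phi_k}|\le r^5\qquad\text{and}\qquad\Delta\le r^5 .
\]
A sample is good with probability at least $1-Cr$. For a good sample, $E(\xi)\le r^4$ and $n\le a\le n+3\tau\le\ell(r)-1$.

Consider two good samples with the same pair $(s_-,s'_+)$. Call their arcs $\gamma,\gamma'$ and their extended curves $\xi,\xi'$. The curves $\xi$ and $\xi'$ have the same endpoints, so the terms containing $\psi$ are equal for both. By \eqref{eq:jackson}, every $\phi\in\operatorname{Lip}_m$ is within $C/N$ of a linear combination of the $\phi_k$ with coefficients bounded by $CN$. Therefore
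\[
\Big|\int\phi(\xi)-\int\phi(\xi')\Big|\le Cr^5+\frac{C(n+1)}N\le r^4 .
\]
Lemma~\ref{lem:rigid} gives $|\xi-\xi'|\le3\kappa\tau+Cr^2$ on $[0,n]$. The arc $\gamma$ starts in $\xi$ after a time at most $2\tau$, so $|\gamma-\xi|\le2\kappa\tau$ on $[0,n]$, and likewise for $\gamma'$. Hence $|\gamma-\gamma'|<\rho$ on $[0,n]$ when $r$ is small.

We have proved that $M^2$ balls of radius $\rho$ contain $\gamma|_{[0,n]}$ with probability at least $1-Cr$, where $M\le1+(\ell(\delta(r))+1)/\tau$.

\emph{Step 4: choice of the scale.} It remains to find arbitrarily small $r$ with $M^2\le e^{\rho n}$. If there were none, we would have
\begin{equation}\label{eq:tower}
\log\ell(\delta(r))\ge\tfrac\rho3\,\ell(r)\qquad\text{for all small }r .
\end{equation}
Start from a small $r_0$, and put $r_{j+1}=\delta(r_j)$ and $\ell_j=\ell(r_j)$. Since $\log|\log r_j|=10^j\log|\log r_0|$, the bound in \eqref{eq:ell} gives $\log\log\ell_j\le C\,10^j$.

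On the other hand, all $\ell_j$ are large if $r_0$ is small. So \eqref{eq:tower} gives $\ell_{j+1}\ge\ell_j^2$, and $\ell_j\ge\exp(2^j)$. Using \eqref{eq:tower} twice more,
\[
\log\log\ell_{j+2}\ge\log\tfrac\rho3+\tfrac\rho3\exp(2^j).
\]
These two bounds are incompatible for large $j$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $j\ge1$, let $\mathcal G_j$ be the set of $W$ with two properties: all minimizing plans of $L+W$ are $\frac1j$-compressible, and any two of their marginals are at distance less than $\frac1j$. Compressibility is an open condition on plans, because the measure of an open set is weakly lower semicontinuous. By Lemma~\ref{lem:basic}(iii), the complement of $\mathcal G_j$ is closed. So $\mathcal G=\bigcap_j\mathcal G_j$ is a $G_\delta$ set.

If $W\in\mathcal G$, the projected Mather measure of $L+W$ is unique, and Lemma~\ref{lem:det} gives (i) and (ii). If $L+W$ is stable, then $W\in\mathcal G$ by \eqref{eq:cob} and Proposition~\ref{prop:count}. Proposition~\ref{prop:as}, applied to $L+W$, now shows that $W+W_\omega\in\mathcal G$ almost surely, for every $W$. Finally, $W_\omega$ lies in any given neighborhood of $0$ with positive probability, so $\mathcal G$ is dense.
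\end{proof}

\section{Ergodic MFG with state constraints}\label{sec:MFG}

\subsection{Assumptions}
We use the conditions of \cite{CCMW} on the coupling $F:\R^d\times\PP(K)\to\R$.
\begin{itemize}
\item[\textbf{(F1)}] $F(\cdot,m)$ is bounded in $C_b^2(\R^d)$, uniformly in $m$.
\item[\textbf{(F2)}] $F(x,\cdot)$ is Lipschitz for $d_1$, uniformly in $x$.
\item[\textbf{(F3)}] There is $C_F>0$ such that, for all $m_1,m_2\in\PP(K)$,
\[
\int_K\big(F(\cdot,m_1)-F(\cdot,m_2)\big)\,d(m_1-m_2)\ge C_F\|F(\cdot,m_1)-F(\cdot,m_2)\|_{L^2(\Omega)}^2 .
\]
\end{itemize}

\begin{definition}[Ergodic equilibria]
A plan $\eta$ is an \emph{equilibrium plan} of the game $(L,F)$ if it is minimizing for $L+F(\cdot,m^\eta)$. Its marginal is an \emph{ergodic equilibrium}.
\end{definition}

This is the minimizing property required of $m$ in \cite[Section 4]{CCMW}. Under (F1) and (F2), equilibria exist for every Tonelli Lagrangian. Indeed, by Lemma~\ref{lem:basic}, the set of projected Mather measures of $L+F(\cdot,m)$ is nonempty and convex and has a closed graph in $m$. So the Kakutani--Fan--Glicksberg theorem applies.

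Let $m$ be an ergodic equilibrium, and let $V$ be the field of Theorem~\ref{thm:graph} for $L+F(\cdot,m)$. Stationarity gives $\int\langle Df,V\rangle\,dm=0$ for all $f\in C^1(\R^d)$. This is the continuity equation in \eqref{eq:MFG}, up to the boundary.

\subsection{Persistent branching of equilibria}
The potential $F(\cdot,m)$ is chosen by the equilibrium, and it may fall outside the set $\mathcal G$ of Theorem~\ref{thm:main}. The next theorem shows that this can happen for an open set of games.

\begin{theorem}[Persistent branching]\label{thm:MFG}
Let $\Omega=\{x\in\R^2:1<|x|<2\}$. There are a smooth Tonelli Lagrangian $L$, a coupling $F$ satisfying \textup{(F1)--(F3)}, and $\eps>0$ with the following property. If $\tilde F$ satisfies \textup{(F1)}, \textup{(F2)} and
\[
\sup_{m\in\PP(K)}\|\tilde F(\cdot,m)-F(\cdot,m)\|_{C^1(K)}\le\eps,
\]
then every equilibrium plan of $(L,\tilde F)$ is branching.
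\end{theorem}

\begin{proof}
On $K$ we use the rescaled polar angle $\theta\in\R/12\Z$ and $y=|x|-1\in[0,1]$. Put $w=10^{-5}$ and $\beta=3\cdot10^4$. Let $\zeta\ge0$ be a smooth function supported in $\{|\theta-6|\le w\}$, with $\int\zeta\,d\theta=1$. For a large constant $A$, define
\begin{gather*}
L=\tfrac A2(\dot\theta-1)^2+\tfrac12\dot y^2+4y,\qquad f=\zeta(\theta)e^{2\pi iy},\\
Z(m)=\int f\,dm,\qquad F(x,m)=\beta\operatorname{Re}\big(f(x)\overline{Z(m)}\big).
\end{gather*}
Outside a neighborhood of $K$, cut $f$ off to $0$ and interpolate $L$ with $\frac12|v|^2$. Conditions (F1) and (F2) are clear. The left side of (F3) equals $\beta|Z(m_1)-Z(m_2)|^2$, so (F3) holds.

Let $\eta$ be an equilibrium plan of $(L,\tilde F)$, with marginal $m$. Put $W=\tilde F(\cdot,m)-F(\cdot,m)$, and choose $\eps$ so that $|W|$, $|\partial_\theta W|$ and $|\partial_yW|$ are at most $1$ on $K$. The total potential $P=4y+F(\cdot,m)+W$ is bounded in $C^1(K)$, independently of $A$ and $m$. Below, $c$, $u$ and $\X$ refer to $L+\tilde F(\cdot,m)$.

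\emph{Step 1: if $A$ is large, then $\frac12\le\dot\theta\le2$ on $\X$.} The closed curve $\theta=t$, $y=0$ shows that $|c|\le\|P\|_\infty$. Any two points are joined, in a time between $1$ and $13$, by a curve with $\dot\theta=1$ and $|\dot y|\le1$. So the oscillation of $u$ is bounded independently of $A$. A calibrated curve therefore satisfies $A\int_t^{t+1}(\dot\theta-1)^2\le C$ for all $t$. Variations of $\theta$ are unconstrained, so $A\ddot\theta=\partial_\theta P$. Together these give $|\dot\theta-1|\le CA^{-1/2}$.

\emph{Step 2: on $\X$, we have $y(t)=0$ whenever $|\theta(t)|\le1$.} On $(t-1,t+1)$ we have $|\theta|\le3$, so $\partial_yP\ge3$. Where $y>0$ we may lower $y$. Minimality then gives $\ddot y\ge3$ there, in the sense of distributions.

Suppose that $y(t)>0$, and let $J$ be the component of $\{y>0\}\cap(t-1,t+1)$ that contains $t$. The function $s\mapsto y(s)-\frac32(s-t)^2$ is convex on $J$, positive at $t$ and negative at both ends of $J$. This is impossible.

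\emph{Step 3: if $\eta$ is not branching, then $m$ is carried by one loop.} Suppose that $\gamma|_{[0,\infty)}=\Phi(\gamma(0))$ almost surely. By stationarity and Fubini's theorem, almost every $\gamma$ satisfies $(S_t\gamma)|_{[0,\infty)}=\Phi(\gamma(t))$ for a.e.\ $t$. By Steps 1 and 2, such a curve runs through the arc $\{|\theta|\le1,\ y=0\}$ on every turn. On each passage the identity holds at almost every point of that arc.

So any two passages, of the same curve or of different ones, have a common point after which they coincide. It follows that almost all curves are shifts of one periodic calibrated curve $\sigma=(\theta,y)$, which makes one turn per period. Its period $T$ lies in $[6,24]$, and $m=m_\sigma$.

\emph{Step 4: a single loop is not an equilibrium.} Write $Z=Z(m)$ and
\[
I=\int_0^T\zeta(\theta(t))\,dt\ge\tfrac12 .
\]
Since $m=m_\sigma$, we have $\int_0^TF(\sigma,m)\,dt=\beta T|Z|^2\ge0$. Choose $y_*\in[0,1]$ with $e^{2\pi iy_*}\overline Z=-|Z|$. The action of $\sigma$ is $-cT$, so it does not exceed the action of the closed curve $(\theta(t),y_*)$. After cancelling the terms in $\dot\theta$, this gives
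\[
\frac12\int_0^T\dot y^2-T\le5T-\beta|Z|I .
\]
Since $T\le24$, we obtain
\begin{equation}\label{eq:last}
\frac12\int_0^T\dot y^2+\beta|Z|I\le144 .
\end{equation}
The loop crosses the support of $\zeta$ in a time at most $4w$. By \eqref{eq:last}, $y$ varies during this time by at most $(288\cdot4w)^{1/2}<\frac16$. Hence $|Z|\ge I/(2T)$, and $\beta|Z|I\ge\beta/192>144$. This contradicts \eqref{eq:last}.
\end{proof}

\begin{remark}
The theorem covers $\tilde F=F+W$ for every $C^1$-small potential $W\in C_b^2(\R^2)$. It also covers games with a unique ergodic equilibrium. To see this, add to $F$ a small positive multiple of $\int e^{-|x-x'|^2}dm(x')$. For two equilibria, the sum of the optimality inequalities gives $\int(\tilde F(\cdot,m_1)-\tilde F(\cdot,m_2))\,d(m_1-m_2)\le0$. As the Gaussian kernel is strictly positive definite, $m_1=m_2$.
\end{remark}

\appendix
\section{Proof of Lemma~\ref{lem:rigid}}

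\emph{Step 1: the curves avoid themselves.} We claim that
\begin{equation}\label{eq:avoid}
|\xi(t)-\xi(t')|\le r^{3/2}\quad\Longrightarrow\quad|t-t'|\le C\big(|\xi(t)-\xi(t')|+r^4\big),
\end{equation}
and likewise for $\xi'$. Indeed, close the arc between $t$ and $t'$ with a connector. For small $r$, this gives a closed $\kappa$-Lipschitz curve with excess at most $r$ and duration less than $\ell(r)$. By the definition of $\ell(r)$, its duration is less than $\tau_0$. So \eqref{eq:short} applies to the arc.

\emph{Step 2: $\xi'$ stays close to the image of $\xi$.} Let $f\ge0$ be $1$-Lipschitz. Apply the hypothesis to $f-\int f\,dm$. Since $a'\le a$, we get
\begin{equation}\label{eq:occ}
\int_0^{a'}f(\xi')\,dt\le\int_0^af(\xi)\,dt+r^4 .
\end{equation}
Take $f=\dist(\cdot,\xi([0,a]))$. Then $f\circ\xi'$ is $\kappa$-Lipschitz and bounded by $1$, and its integral over $[0,a']$ is at most $r^4$. As $a'\ge1$, it is at most $\varrho:=2\sqrt\kappa\,r^2$ everywhere.

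For each $t\in[0,a']$, choose $s(t)\in[0,a]$ with $|\xi'(t)-\xi(s(t))|\le\varrho$, taking $s(0)=0$. By \eqref{eq:avoid} for $\xi$,
\begin{equation}\label{eq:steps}
|t-t'|\le r^2\quad\Longrightarrow\quad|s(t)-s(t')|\le Cr^2 .
\end{equation}

\emph{Step 3: $s$ is almost increasing.} Suppose that $t'<t''$ and $s(t'')\le s(t')$. Go from $0$ to $t'$ in steps of length at most $r^2$. By \eqref{eq:steps} and $s(0)=0$, we meet a time $t^*\le t'$ with $|s(t^*)-s(t'')|\le Cr^2$. Then $|\xi'(t^*)-\xi'(t'')|\le Cr^2$, and \eqref{eq:avoid} for $\xi'$ gives $t''-t'\le t''-t^*\le Cr^2$. So there is $C_1$ such that
\begin{equation}\label{eq:mono}
t''>t'+C_1r^2\quad\Longrightarrow\quad s(t'')>s(t').
\end{equation}

\emph{Step 4: $s$ is close to the identity.} For an interval $J\subset[0,a]$, let
\[
f_J=\min\big\{\varrho,\ \big(2\varrho-\dist(\cdot,\xi(J))\big)_+\big\}.
\]
This function is nonnegative and $1$-Lipschitz, and $f_J(\xi'(t'))=\varrho$ whenever $s(t')\in J$. By \eqref{eq:avoid}, $f_J\circ\xi$ vanishes outside the $Cr^2$-neighborhood of $J$. Thus \eqref{eq:occ} shows that any interval mapped into $J$ by $s$ has length at most $|J|+Cr^2$.

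Fix $t\in[0,a']$. By \eqref{eq:mono}, $s$ maps $[0,t-C_1r^2)$ into $[0,s(t)]$, and $(t+C_1r^2,a']$ into $[s(t),a]$. Therefore
\[
t\le s(t)+Cr^2,\qquad a'-t\le a-s(t)+Cr^2 .
\]
Hence $|s(t)-t|\le a-a'+Cr^2$, and
\[
|\xi'(t)-\xi(t)|\le\varrho+\kappa|s(t)-t|\le\kappa(a-a')+Cr^2 .
\]
This proves the lemma. \qed

\end{document}
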